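# The radius of convergence of the Gauss–Newton method for linear inverse problems with random sigmoid coders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Newton method converges locally for linear inverse problems whose solution is coded by a nondegenerate neural network. We determine how local this convergence is. Let the solution be a shallow sigmoid network on $[0,1]^n$, $n$ fixed, with $N$ neurons and independent standard normal parameters. Let the data be exact and the forward operator Hölder stable, as the identity and the Radon transform are. With probability tending to one, the radius of convergence lies between $\exp(-CN^{1/n}\log N)$ and $\exp(-cN^{1/n})$. Here an iteration that reaches a rank deficient Jacobian counts as failed. Moreover, one step turns a Gaussian initial error of scale $\exp(-cN^{1/n})$ into an error of at least $\exp(cN^{1/n})$. The stability assumption cannot be dropped: we construct a compact injective operator for which the radius is at least $N^{-C}$ with high probability, along a sequence of widths.

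## 1. Introduction

Let $F$ be a bounded linear operator from $X=L^2([0,1]^n)$ to a real Hilbert space $Y$. If the solution of $Fu=y$ is coded by a shallow neural network, one has to solve the nonlinear equation
$$F\Psi(p)=y,\qquad \Psi(p)(x)=\sum_{j=1}^N\alpha_j\,\sigma(w_j\cdot x+\theta_j),\qquad \sigma(t)=\frac1{1+e^{-t}}.\tag{1.1}$$
Scherzer, Hofmann and Nashed [14] analysed the Gauss–Newton method for (1.1) by means of a Newton–Mysovskii condition. They obtained quadratic convergence in a ball around a solution $p^\dagger$, subject to a conjecture on the linear independence of the partial derivatives of $\Psi$. The radius of their ball does not involve $F$, and its dependence on $N$ is not quantified.

Several lines of work bear on the size of this ball.

- *Linear independence.* For sigmoidal networks, nonsingularity of the Fisher matrix was characterized by Fukumizu [8]. Grohs and Trödler [9] characterize full rank for tanh networks of any depth and deduce local convergence of a projected Gauss–Newton method. Their convergence theorem gives no rate for the radius in terms of the width.
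- *Conditioning.* Ming and Yu [10] prove rapid decay of singular values for tanh features with bounded weights; see also [1]. Bi and Deng [2] bound the Gram condition number of a deterministic family of localized ridge features by $\exp(CN^{1/n}\log N)$, which is sharp for that family on the ball if $n\ge3$. In these results the inner weights are frozen.
- *Basins of attraction.* Sufficient conditions for gradient descent on low-dimensional models are given in [15].

Ill-conditioning alone does not limit the radius. A linear problem is solved in one step, however ill-conditioned it is, and affine invariant conditions [6] are designed to reflect this. One might therefore hope to improve [14] to a ball of polynomial size.

We show that this is impossible for typical networks. For Hölder stable $F$ and standard normal $p^\dagger$, the radius $\rho_F(p^\dagger)$ of Definition 2.1 satisfies
$$cN^{1/n}\le\log\frac1{\rho_F(p^\dagger)}\le CN^{1/n}\log N$$
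with probability tending to one (Theorem 4.4). The right inequality rests on a quantitative form of the conjecture of [14] for random parameters. The left one comes from the fact that a Gauss–Newton step is a Hermite interpolation in the inner weights. This interpolation exhibits a Runge phenomenon, akin to the instability of equispaced approximation [11]. We know of no earlier bound of either kind for the radius.

The paper is organized as follows. Section 2 defines the radius and relates the iteration to interpolation. Section 3 contains two lemmas on holomorphic functions, and Section 4 proves the main result. Section 5 shows that the forward operator can both shrink and enlarge the radius.

## 2. The Gauss–Newton step as an interpolation

We write $z=(w,\theta)\in\mathbb R^{n+1}$, $\sigma_z(x)=\sigma(w\cdot x+\theta)$ and $p=(\alpha_j,z_j)_{j=1}^N$. The data are exact, that is, $y=F\Psi(p^\dagger)$.

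**Definition 2.1 (Radius of convergence).** Let $\mathcal D$ be the set of $p$ for which $F\Psi'(p)$ is injective. On $\mathcal D$ put
$$G(p)=p-(F\Psi'(p))^\dagger(F\Psi(p)-y),$$
with the Moore–Penrose inverse. The radius $\rho_F(p^\dagger)$ is the supremum of all $r\ge0$ such that, whenever $|p^0-p^\dagger|<r$, the iterates $p^{k+1}=G(p^k)$ stay in $\mathcal D$ and converge to $p^\dagger$.

This asks for less than the conclusion of [14, Theorem 3.6], where the iterates stay in a ball contained in $\mathcal D$ and converge quadratically.

**Definition 2.2 (Hölder stability).** The operator $F$ is *Hölder stable* if there are $C>0$ and $\gamma\in(0,1]$ with
$$\|u\|_X\le C\|Fu\|_Y^\gamma\|u\|_{H^1}^{1-\gamma}\qquad\text{for all }u\in H^1((0,1)^n).\tag{2.1}$$

By interpolation, this holds for the integration operator on $(0,1)$. It also holds whenever $\|u\|_{H^{-s}(\mathbb R^n)}\le C\|Fu\|$ for some $s\ge0$, with $u$ extended by zero. This covers the identity and the Radon transform.

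**Remark 2.3 (Two iterations).** In [14, Lemma 3.5], $(F\Psi')^\dagger$ is identified with $\Psi'^\dagger F^{-1}$, so that $F$ drops out of the iteration; see also [7, Remark 2]. The second operator is a left inverse of $F\Psi'$. In general it is not the Moore–Penrose inverse, because the projection $F\Psi'\Psi'^\dagger F^{-1}$ need not be orthogonal. The iteration built on $\Psi'^\dagger F^{-1}$ is our iteration for $F=I$. For that iteration, Theorem 4.4 therefore holds with every injective forward operator.

**Notation 2.4.** Throughout, $n$ is fixed, $K=N^{1/n}$, and $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ may change from line to line and are independent of $N$. Estimates are meant for large $N$, and *whp* means with probability tending to one as $N\to\infty$.

For given nodes $z_1,\dots,z_N$ define
$$A:\mathbb R^N\times\mathbb R^{(n+1)N}\to X,\qquad A(a,b)=\sum_j\big(a_j\sigma_{z_j}+b_j\cdot\nabla_z\sigma_{z_j}\big).$$
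The derivative $\Psi'(p)$ is $A$ composed with the scaling $b_j\mapsto\alpha_jb_j$. Hence $p\in\mathcal D$ if and only if $FA$ is injective and all $\alpha_j\neq0$.

For $f\in X$ put $g_f(z)=\int f\sigma_z\,dx$. We have $|\sigma|,|\sigma'|\le1$ on the strip $|\operatorname{Im}t|\le\pi/2$. So $g_f$ is holomorphic and bounded by $\|f\|$ on the tube
$$\mathcal T=\{z\in\mathbb C^{n+1}:\ |\operatorname{Im}z_i|<1/(n+1)\text{ for all }i\}.$$

**Definition 2.5 (Cardinal functions).** Let $FA$ be injective. For $\ell\in\mathbb R^N$ put
$$f_\ell=F^*((FA)^\dagger)^*(\ell,0),\qquad g_\ell=g_{f_\ell}.$$
We write $g_j$ if $\ell$ is the $j$-th unit vector.

**Lemma 2.6.** *The function $f_\ell$ is the only $f$ in the range of $F^*FA$ with $g_f(z_j)=\ell_j$ and $\nabla g_f(z_j)=0$ for all $j$. If $p^0\in\mathcal D$ has the nodes $z_1,\dots,z_N$, then the outer weights of $G(p^0)$ are*
$$\alpha_j^1=\sum_{k=1}^N\alpha_k^\dagger\,g_j(z_k^\dagger).\tag{2.2}$$

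*Proof.* The first claim follows from $((FA)^\dagger)^*=FA(A^*F^*FA)^{-1}$ and $A^*f=(g_f(z_j),\nabla g_f(z_j))_j$. The scaling of $b$ does not affect the $a$-part of the step, and $\Psi(p^0)=A(\alpha^0,0)$. Thus $\alpha^1$ is the $a$-part of $(FA)^\dagger F\Psi(p^\dagger)$, which is (2.2). ∎

## 3. Small values of holomorphic functions

Let $\mathbb D$ be the unit disc. For $h$ holomorphic on $\mathbb D^k$, let $\|h\|_a$ be the supremum of $|h|$ on $a\mathbb D^k$, and let $J^qh=(\partial^\beta h)_{|\beta|\le q}$. The first lemma is a form of the classical minimum modulus estimate.

**Lemma 3.1.** *Let $a,b\in(0,1)$. There is $C=C(a,b,k)$ such that every holomorphic $h\not\equiv0$ with $|h|\le1$ on $\mathbb D^k$ satisfies*
$$\int_{[-b,b]^k}\log\frac1{|h(x)|}\,dx\le C\log\frac1{\|h\|_a}.\tag{3.1}$$
*If $k=1$, then $|h|\ge\|h\|_a^C$ on some circle $|t|=r\in[b/2,b]$.*

*Proof.* We claim that every nonnegative superharmonic $v$ on $\mathbb D$ satisfies
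$$\int_0^b\sup_{|t|=r}v(t)\,dr\le Cv(\zeta)\qquad\text{for }|\zeta|\le a.$$
By the Riesz and Herglotz representations [12], it suffices to consider Poisson kernels and Green functions $\mathcal G(\cdot,\xi)$. For the former, use Harnack's inequality. For the latter, the supremum equals $\mathcal G(r,|\xi|)$, and
$$\int_0^b\mathcal G(r,|\xi|)\,dr\le C(1-|\xi|)\le C'\mathcal G(\zeta,\xi).$$
Taking $v=\log(1/|h|)$ proves both statements for $k=1$. For $k>1$, apply the claim in one variable after the other. ∎

The next lemma makes the generalized Wronskian criterion [3] quantitative.

**Lemma 3.2.** *For $d,k\in\mathbb N$ there is $\kappa\ge1$ with the following property. Let $0<\delta\le1/2$, and let $h_1,\dots,h_d$ be holomorphic on $\mathbb D^k$ and real at real points. Suppose that $h_\ell=\sum_i\ell_ih_i$ satisfies $|h_\ell|\le|\ell|$ and $\|h_\ell\|_{1/2}\ge\delta|\ell|$ for all $\ell\in\mathbb R^d$. Then, for all $x$ in a subset of $[-\frac12,\frac12]^k$ of measure at least $3/4$,*
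$$|J^{d-1}h_\ell(x)|\ge\delta^\kappa|\ell|\qquad\text{for all }\ell\in\mathbb R^d.$$

*Proof.* By reflection, the hypotheses hold for $\ell\in\mathbb C^d$ up to a factor 2. Call a number *large* if its modulus is at least $\delta^C$ with $C=C(d,k)$. By (3.1), if a function bounded by a constant has large supremum on one smaller concentric polydisc, then it has large supremum on any other fixed one. We then call the function large.

*Step 1: for $k=1$, the Wronskian $W(h_1,\dots,h_d)$ is large.* Here we use only that the $h_i$ are bounded and that all their complex unit combinations are large. The case $d=1$ is clear.

Let $d=2$. Lemma 3.1 gives a circle of radius in $[\frac14,\frac12]$ on which all values of $h_1$ are large. Integrate $(h_2/h_1)'=W/h_1^2$ along it. This gives $\lambda\in\mathbb C$ such that
$$|h_2-\lambda h_1|\le\delta^{-C}\|W\|_{1/2}$$
on the circle, and hence inside it. Since $h_2-\lambda h_1$ is large, so is $W$.

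Let $d>2$. By the case $d=2$, all unit combinations of $W(h_1,h_2),\dots,W(h_1,h_d)$ are large. These functions are bounded on $\frac34\mathbb D$. By induction their Wronskian is large, and it equals $h_1^{d-2}W(h_1,\dots,h_d)$.

*Step 2: general $k$.* Fix a small $b=b(d)$. We choose $y_1,\dots,y_d\in b\mathbb D^k$ successively so that each determinant $\det(h_i(y_l))_{i,l\le q}$ is large. This is possible because, as a function of $y_q$, the determinant is some $h_\ell$ for which $\ell_q$ is the preceding determinant. The matrix $(h_i(y_l))_{i,l\le d}$ has bounded entries, so its least singular value is large.

Let $\varphi$ be the polynomial curve of degree less than $d$ with $\varphi(l/(2d))=y_l$. If $b$ is small, then $\varphi(\mathbb D)\subset\frac12\mathbb D^k$. By Step 1, the Wronskian of the functions $h_i\circ\varphi$ is large. By the chain rule, it is a combination, with bounded coefficients, of the $d\times d$ minors of $(J^{d-1}h_i)_i$ along $\varphi$. So one of these minors is a large function.

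By (3.1) and Markov's inequality, this minor has large values on three quarters of $[-\frac12,\frac12]^k$. The entries are bounded there by Cauchy's estimates, and the claim follows. ∎

## 4. The Gauss–Newton method with random coders

In this section $F$ is Hölder stable.

### 4.1. Quantitative linear independence

We estimate singular values through the distances between columns, as is customary for random matrices [13]. We also use the Brudnyi–Ganzburg inequality [4]. It states that for a real polynomial $P$ of degree at most $q$, a convex body $Q\subset\mathbb R^k$ and a measurable set $E\subset Q$ of positive measure,
$$\max_Q|P|\le\big(4k|Q|/|E|\big)^q\sup_E|P|.\tag{4.1}$$

**Proposition 4.1.** *Let $z_1,\dots,z_N$ be independent and standard normal. Then whp*

1. *all singular values of $FA$ are at least $e^{-CK\log N}$;*
2. *all but at most $N/4$ of them are at least $e^{-CK}$.*

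*Proof.* Let $m$ be the least odd integer with $m^n>(n+2)N$, and put $D=(n+3)m$. Let $T_z$ be the matrix whose $n+2$ columns contain the Taylor coefficients at $x=0$, up to degree $D$, of $\sigma_z$ and of the components of $\nabla_z\sigma_z$.

With $\tau_k=\sigma^{(k)}/k!$ and $k=|\beta|$, the coefficient of $x^\beta$ in $\sigma_z$ is $\frac{k!}{\beta!}\tau_k(\theta)w^\beta$. Since $\sigma'=\sigma(1-\sigma)$, the entries of $T_z$ are real polynomials of degree at most $2D+2$ in $(w,s)$, where $s=\sigma(\theta)$. For real $z$ we have $|\tau_k(\theta)|\le1$, and so
$$\|T_z\|\le\big(C(1+|w|)\big)^D.\tag{4.2}$$

*Step 1: a complex model network.* Let $\zeta=e^{2\pi i/m}$. For $\nu\in\mathbb Z_m^n$ let $z^\nu=(\zeta^{\nu_1},\dots,\zeta^{\nu_n},0)$. We claim that, for all $u_\nu\in\mathbb C^{n+2}$,
$$\Big|\sum_\nu T_{z^\nu}u_\nu\Big|\ge e^{-CK}\Big(\sum_\nu|u_\nu|^2\Big)^{1/2}.\tag{4.3}$$

Denote the entries of $u_\nu$ that belong to $\sigma_z$, $\partial_{w_i}\sigma_z$ and $\partial_\theta\sigma_z$ by $a_\nu$, $\zeta^{\nu_i}b_{\nu,i}$ and $a'_\nu$. Row $\beta$ of the sum is
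$$\frac{k!}{\beta!}\Big[\tau_k(0)\big(\hat a(\beta)+\beta\cdot\hat b(\beta)\big)+(k+1)\tau_{k+1}(0)\,\hat a'(\beta)\Big].$$
Here $\hat a(\beta)=\sum_\nu a_\nu\zeta^{\nu\cdot\beta}$, and likewise for $\hat b$ and $\hat a'$. These transforms depend only on $\beta$ modulo $m$.

The expansion
$$\sigma(t)=\frac12+\sum_{l\ge0}\frac{2t}{t^2+\pi^2(2l+1)^2}$$
shows that $\tau_k(0)=0$ for even $k\ge2$, and $|\tau_k(0)|\ge2\pi^{-k-1}$ for odd $k$.

As $m$ is odd, each residue class contains a $\beta$ with odd $|\beta|\le(n+1)m$. The rows $\beta$ and $\beta+2me_i$, $i\le n$, determine $\hat a(\beta)$ and $\hat b(\beta)$. The row $\beta+me_1$ determines $\hat a'(\beta)$. In both cases we lose at most a factor $e^{CK}$. Parseval's identity now gives (4.3).

*Step 2: distance from a fixed subspace.* Let $W$ be a real subspace of dimension at most $(n+2)N$ in the space of Taylor coefficients. Let $\Pi$ be the orthogonal projection onto $W^\perp$, extended complex linearly.

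Suppose that for every $\nu$ there is a unit vector $u_\nu$ with $|\Pi T_{z^\nu}u_\nu|\le\varepsilon$. The $m^n$ vectors $(I-\Pi)T_{z^\nu}u_\nu$ are linearly dependent. Inserting a normalized dependence into (4.3) yields $m^{n/2}\varepsilon\ge e^{-CK}$. Hence, for some $\nu$, the least singular value of $\Pi T_{z^\nu}$ is at least $e^{-CK}$.

By the Cauchy–Binet formula, some maximal minor $P(w,s)$ of $\Pi T_z$ has modulus at least $e^{-CK}$ at $z^\nu$. It is a real polynomial of degree at most $CK$. Bernstein's growth inequality, applied in each $w_i$, gives $\max|P|\ge e^{-CK}$ on $[-1,1]^n\times[0,1]$.

Let $v_W(z)\ge|P|$ be the product of the singular values of $\Pi T_z$. For standard normal $z$, the pair $(w,s)$ has a bounded density, and $w\notin[-t,t]^n$ with probability at most $Ce^{-t^2/2}$. Applying (4.1) on $[-t,t]^n\times[0,1]$, we obtain
$$\mathbb P\big(v_W(z)\le e^{-C_0Kt}\big)\le Ct^ne^{-t}+Ce^{-t^2/2}\le Ce^{-t/2}\qquad(t\ge1),\tag{4.4}$$
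uniformly in $W$.

*Step 3: singular values of $T=(T_{z_1},\dots,T_{z_N})$.* For each $j$, apply (4.4) with $t=4\log N$ and with $W$ spanned by the other blocks. Whp all $|w_j|\le\log N$. By (4.2), whp every projected block then has least singular value at least $e^{-CK\log N}$. Since $|Tu|\ge|\Pi T_{z_j}u_j|$ for each $j$,
$$|Tu|\ge e^{-CK\log N}|u|\qquad\text{for all }u.\tag{4.5}$$

Next let $W_j$ be spanned by the blocks preceding $j$. Put $v_j=v_{W_j}(z_j)$ and $Y_j=\log_+(1/v_j)/(C_0K)$. By (4.4), the conditional expectation of $e^{Y_j/4}$ given $z_1,\dots,z_{j-1}$ is at most $C$. Hence $\sum_jY_j\le CN$ whp.

Fix $r\ge1$ so that whp the set $I=\{j:|w_j|\le r\}$ misses at most $N/(8(n+2))$ indices. Omitting blocks only shrinks the spaces $W_j$. So the product of the singular values of $(T_{z_j})_{j\in I}$ is at least $\prod_{j\in I}v_j\ge e^{-CKN}$. Each singular value is at most $e^{CK}$ by (4.2). For large $C'$, at most $N/8$ of them are therefore below $e^{-C'K}$. Thus
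$$|Tu|\ge e^{-C'K}|u|\tag{4.6}$$
on a subspace of codimension at most $N/4$ whose elements are supported in $I$.

*Step 4: from $T$ to $FA$.* Let $u$ be a unit vector supported on neurons with $|w_j|\le\varrho$, where $\varrho=\log N$ or $\varrho=r$. The function $h(x)=(Au)(x/(n\varrho))$ is holomorphic and bounded by $CN$ on $\mathbb D^n$. Cauchy's estimates give
$$|Tu|\le(D+1)^n(2n\varrho)^D\|h\|_{1/2}.$$
By (3.1) and Jensen's inequality on $[0,\frac12]^n$,
$$\|Au\|_X\ge(2n\varrho)^{-n/2}\big(\|h\|_{1/2}/(CN)\big)^C.$$
Finally, $\|Au\|_{H^1}\le CN\varrho$. So (2.1) turns (4.5) and (4.6) into the two assertions. ∎

### 4.2. A Runge phenomenon for the cardinal functions

We first show that a function $g_f$ with many vanishing moments is exponentially smaller at moderate weights than on a larger, but fixed, cube.

**Lemma 4.2.** *For $r,C_1>0$ there are $R,c>0$ such that the following holds for large $K$. If $\|f\|\le e^{C_1K}$ and $f$ is orthogonal to all polynomials of degree less than $m=\lceil K/5\rceil$, then*
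$$\sup_{|w|\le r,\ \theta\in\mathbb R}|g_f(w,\theta)|\le e^{-cK}(1+S),\qquad\text{where }S=\max_{[-R,R]^{n+1}}|g_f|.$$

*Proof.* Let $\hat f(\xi)=\int fe^{i\xi\cdot x}dx$ and $\lambda=(C_1+1)K$. We have $\int f=0$ and
$$\sigma(t)=\frac12+\int_0^\infty\frac{\sin st}{\sinh\pi s}\,ds.$$
Therefore
$$|g_f(w,\theta)|\le\int_0^\infty\frac{|\hat f(sw)|}{\sinh\pi s}\,ds.$$

For $|w|\le r$, the vanishing moments give $|\hat f(sw)|\le\|f\|(sr\sqrt n)^m/m!$. So the range $s\le aK$ contributes at most $e^{C_1K}(5ear\sqrt n)^m$. This is at most $e^{-K}$ for a small fixed $a>0$. The range $s\ge\lambda$ also contributes at most $e^{-K}$. Hence
$$|g_f(w,\theta)|\le2e^{-K}+Ce^{-\pi aK}\sup_{|\xi|\le r\lambda}|\hat f(\xi)|.\tag{4.7}$$

Write $\xi=\nu\omega$ with $|\omega|=1$ and $0\le\nu\le r\lambda$. With $b=\sqrt n+1$ put
$$\chi(t)=\sqrt{\lambda/\pi}\int_{-b}^be^{-\lambda(t-v)^2}dv,\qquad\phi(t)=e^{i\nu t}\chi(t).$$
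Then $|\phi(t)-e^{i\nu t}|\le e^{-\lambda}$ on $[-\sqrt n,\sqrt n]$, and $\int_{|s|>b+1}\chi\le2be^{-\lambda}$. For real $s$ and a sufficiently large constant $B$,
$$|\phi(s\pm i\pi/B)|\le e^{\pi\nu/B+\pi^2\lambda/B^2}\chi(s)\le e^{aK}\chi(s).$$

We use the classical inversion formula for the logistic kernel,
$$\phi(t)=\frac B{2\pi i}\int_{\mathbb R}\sigma(B(t-s))\,\big[\phi(s+i\pi/B)-\phi(s-i\pi/B)\big]\,ds.$$
Indeed, both sides vanish at $-\infty$. Their derivatives have the same Fourier transform, because the transform of $\sigma'$ is $\pi\eta/\sinh\pi\eta$.

Set $t=\omega\cdot x$, integrate against $f$, and split the integral at $|s|=b+1$. With $R=B(b+1)$ this gives
$$|\hat f(\xi)|\le e^{-\lambda}\|f\|+Ce^{aK}\int\chi(s)\,|g_f(B\omega,-Bs)|\,ds\le Ce^{aK}(1+S).$$
Inserting this into (4.7) proves the lemma. ∎

By (2.2), large values of $g_j$ matter only if they occur very close to the nodes. To find such values we hold back some neurons. Put $L=\lfloor\sqrt N\rfloor$ and $d=4(n+3)$, and call the last $L$ neurons *probes*.

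**Proposition 4.3.** *Let $z_1,\dots,z_N$ be independent and standard normal. There is $c_2>0$ such that whp at least $c_2L$ indices $j\le N-L$ satisfy*
$$|\partial^\beta g_j(z_k)|\ge e^{c_2K}\qquad\text{for some probe }k=k(j)\text{ and some }|\beta|<d.\tag{4.8}$$

*Proof.* For $\ell\in\mathbb R^{N-L}$, let $\tilde f_\ell$ and $\tilde g_\ell$ be the functions of Definition 2.5 for the network without the probes.

*Step 1: a space of large functions.* Fix $r$ so that whp at most $N/4$ of the first $N-L$ neurons have $|w_j|>r$. We impose three sets of linear conditions on $\ell$:

- $\ell_j=0$ whenever $|w_j|>r$;
- $(\ell,0)$ is orthogonal to the right singular vectors that belong to the exceptional singular values in Proposition 4.1(2), applied to the smaller network;
- $\tilde f_\ell$ is orthogonal to the polynomials of degree less than $\lceil K/5\rceil$.

Each set has at most $N/4$ conditions. So whp they define a space $V$ with $\dim V\ge N/5$.

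Let $\ell\in V$ be a unit vector. Then $\|\tilde f_\ell\|\le e^{C_1K}$ for a constant $C_1$. Moreover, $|\tilde g_\ell(z_j)|=|\ell_j|\ge N^{-1/2}$ for some $j$ with $|w_j|\le r$. Lemma 4.2 gives constants $R,c_1>0$ with
$$\sup_{\mathcal T}|\tilde g_\ell|\le e^{C_1K},\qquad\max_{[-R,R]^{n+1}}|\tilde g_\ell|\ge e^{c_1K}.\tag{4.9}$$
From now on we condition on the first $N-L$ neurons.

*Step 2: localization.* Let $\kappa=\kappa(d,n+1)$ be as in Lemma 3.2, and put $\eta=c_1/(20\kappa)$. Fix an integer $S>C_1/\eta$, and let $r_s=4^{-s}/(n+1)$ for $0\le s\le S$. Cover $[-R,R]^{n+1}$ by finitely many polydiscs of radius $r_S/2$ centred in this cube. For each centre $z$, let $q_{z,s}(\ell)$ be the root mean square of $\tilde g_\ell$ over $z+r_s\mathbb D^{n+1}$.

For unit $\ell\in V$, the integers
$$i(z,s)=\big\lfloor\log_+q_{z,s}(\ell)/(\eta K)\big\rfloor$$
lie in $[0,C_1/\eta]$. There is a subspace $V'\subset V$ with $\dim V'\ge cN$ on whose unit sphere they are all constant. To find it, diagonalize one of the quadratic forms $q_{z,s}^2$ and sort the eigenvectors by this integer. Keep the span of the largest class, and repeat with the next form. The number of forms is bounded independently of $N$.

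By (4.9) and the mean value inequality, some centre $z^*$ satisfies $i(z^*,S)\eta\ge c_1/2$. By subharmonicity, $i(z^*,s)$ is nonincreasing in $s$. Hence $i(z^*,s)=i(z^*,s+1)=:i$ for some $s<S$. Put
$$M=Ce^{(i+1)\eta K}\ge e^{c_1K/2},\qquad h_\ell(x)=M^{-1}\tilde g_\ell(z^*+r_sx/2).$$
For suitable $C$, the upper bound on $q_{z^*,s}$ and the lower bound on $q_{z^*,s+1}$ give, for all $\ell\in V'$,
$$|h_\ell|\le|\ell|\ \text{ on }\mathbb D^{n+1},\qquad\|h_\ell\|_{1/2}\ge\delta|\ell|,\qquad\text{where }\delta=e^{-2\eta K}.\tag{4.10}$$

*Step 3: inserting the probes.* The standard normal law is a mixture in which the uniform law on the cube $z^*+\frac{r_s}2[-\frac12,\frac12]^{n+1}$ has weight at least $c$. Call a probe *marked* if it is drawn from this component. Whp there are $L'\ge cL$ marked probes. Condition on the marks and on the positions of the unmarked probes, and reveal the marked probes one at a time.

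Before revealing $z_k$, choose a $d$-dimensional space $U_k\subset V'$ orthogonal to the spaces chosen earlier. We require that, for $\ell\in U_k$, the jet $J^{d-1}\tilde g_\ell$ vanishes at all unmarked probes and at all earlier marked ones. Such a space exists, because these are at most $CL$ linear conditions.

Call $k$ *good* if $|J^{d-1}\tilde g_\ell(z_k)|\ge M\delta^\kappa|\ell|$ for all $\ell\in U_k$. By (4.10) and Lemma 3.2, this has conditional probability at least $3/4$. By Azuma's inequality, whp at least $L'/2$ probes are good.

Let $U$ be the sum of the spaces $U_k$ over the good $k$. On $U$ consider the map
$$\ell\mapsto M^{-1}\big(J^{d-1}\tilde g_\ell(z_k)\big)_{k\text{ good}}.$$
It is block triangular. Projecting each output block onto the range of its diagonal block shows that the product of the singular values is at least $\delta^{\kappa\dim U}$. By Cauchy's estimates, the norm of the map is at most $C\sqrt L$.

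Hence at least half of the singular values are at least $\delta^{2\kappa}/(C\sqrt L)$. The corresponding singular vectors span a space of dimension at least $dL'/4=(n+3)L'$. In this space we impose the $(n+2)L'$ conditions that $J^1\tilde g_\ell$ vanishes at all marked probes. This leaves a space $V_1$ with $\dim V_1\ge L'$.

*Step 4: back to the full network.* For $\ell\in V_1$, the function $\tilde g_\ell$ and its gradient vanish at every probe. Also, $\tilde f_\ell$ lies in the range of $F^*FA$, and $FA$ is injective whp. By the uniqueness in Lemma 2.6, $\tilde g_\ell=\sum_{j\le N-L}\ell_jg_j$. Since $M\delta^{2\kappa}\ge e^{3c_1K/10}$, we obtain
$$\Big|\sum_{j\le N-L}\ell_j\big(J^{d-1}g_j(z_k)\big)_{k\text{ probe}}\Big|\ge e^{c_1K/4}|\ell|\qquad(\ell\in V_1).$$

Suppose that fewer than $L'$ indices satisfy (4.8) with $c_2=c_1/5$. Then some unit vector $\ell\in V_1$ vanishes at all these indices. For this vector the left side is at most $CNe^{c_1K/5}$, a contradiction. Decreasing $c_2$ so that $c_2L\le L'$ finishes the proof. ∎

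### 4.3. The size of the ball of convergence

**Theorem 4.4 (Radius of convergence for random coders).** *Let $F$ be Hölder stable, and let $p^\dagger\in\mathbb R^{(n+2)N}$ be standard normal. There are $c,C>0$, depending only on $n$ and $F$, such that the following statements hold with probability tending to one as $N\to\infty$.*

1. *The radius of convergence satisfies*
$$\exp(-CN^{1/n}\log N)\le\rho_F(p^\dagger)\le\exp(-cN^{1/n}).$$
*Within the smaller radius the convergence is quadratic.*
2. *Let $p^0=p^\dagger+\exp(-cN^{1/n})\,\xi$, where $\xi$ is standard normal and independent of $p^\dagger$. Then $p^0\in\mathcal D$ and*
$$|G(p^0)-p^\dagger|\ge\exp(cN^{1/n}).$$

*Proof.* Whp $N^{-2}\le|\alpha_j^\dagger|\le N$ for all $j$.

*The lower bound in (1).* By Proposition 4.1, the least singular value $s$ of $F\Psi'(p^\dagger)$ is whp at least $e^{-CK\log N}$. On the unit ball around $p^\dagger$, the map $F\Psi'$ is Lipschitz with constant $\Lambda=CN^2$. For $|p-p^\dagger|\le\min\{1,s/(2\Lambda)\}$ it follows that $p\in\mathcal D$ and $\|(F\Psi'(p))^\dagger\|\le2/s$. Moreover,
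$$G(p)-p^\dagger=(F\Psi'(p))^\dagger F\big(\Psi(p^\dagger)-\Psi(p)-\Psi'(p)(p^\dagger-p)\big).\tag{4.11}$$
Hence
$$|G(p)-p^\dagger|\le(\Lambda/s)|p-p^\dagger|^2\le\tfrac12|p-p^\dagger|.$$

*Exchanging solution and starting point.* Let $\varepsilon=e^{-c_3K}$ with any fixed $c_3\in(0,c_2/(4d)]$, and let $p^0=p^\dagger+\varepsilon\xi$. We use two choices of $\xi$, both independent of $p^\dagger$:

- (A) $\xi$ is standard normal;
- (B) $\xi$ is standard normal in the inner weights $z_k$ of the probes and zero in all other entries.

Let $Z^0$ denote the nodes of $p^0$. Given $\xi$, they form a standard normal vector shifted by at most $\varepsilon|\xi|$. So the law of $(Z^0,\xi,\alpha^\dagger)$ is within total variation distance $\varepsilon\,\mathbb E|\xi|\to0$ of the law under which the three are independent and $Z^0$ is standard normal.

We work under the latter law, with $z_k^\dagger=z_k^0-\varepsilon\xi_k$, where $\xi_k$ is the part of $\xi$ that belongs to $z_k$. Fix $Z^0$ for which Propositions 4.1 and 4.3 hold, and let $J$ be the set of indices in (4.8).

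*Large values near the probes.* We claim that, uniformly in $j\in J$,
$$\mathbb P\Big(|g_j(z^\dagger_{k(j)})|<e^{c_2K/2}\Big)\to0.\tag{4.12}$$

Put $h(x)=g_j(z^0_{k(j)}-\varepsilon x)$ and $\mu(t)=\log\sup_{t\mathbb D^{n+1}}|h|$ for $1\le t\le\varepsilon^{-1/2}$. By (4.8) and Cauchy's estimates, $\mu(1)\ge3c_2K/4$. By Proposition 4.1(1), $\mu\le CK\log N$. The function $\mu$ is increasing and convex in $\log t$, which ranges over an interval of length $c_3K/2$. For $t=\log N$ this gives
$$\mu(2t)-\mu(t)\le C\log N.$$

Apply (3.1) to $e^{-\mu(2t)}h(2t\,\cdot)$. We obtain
$$\int_{[-t,t]^{n+1}}\big(\mu(2t)-\log|h|\big)\,dx\le C(\log N)^{n+2}.$$
The integrand is nonnegative, and it is at least $c_2K/4$ wherever $|h|<e^{c_2K/2}$. So that part of the cube has measure at most $C(\log N)^{n+2}/K\to0$. The vector $\xi_{k(j)}$ has bounded density and lies in the cube whp. This proves (4.12).

*Proof of (2).* Take choice (A). Then $p^0\in\mathcal D$ almost surely. Fix $j\in J$. By (2.2), given $\xi$, the weight $\alpha_j^1$ is centred normal with standard deviation at least $|g_j(z^\dagger_{k(j)})|$. By (4.12), whp $|\alpha_j^1|\ge e^{c_2K/4}$. Thus $|G(p^0)-p^\dagger|\ge e^{c_2K/4}-N\ge e^{c_3K}$.

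*The upper bound in (1).* Take choice (B). Only the probes have moved, so for $j\in J$ formula (2.2) reads
$$\alpha_j^1=\alpha_j^\dagger+X_j,\qquad X_j=\sum_{k\text{ probe}}\alpha_k^\dagger g_j(z_k^\dagger).$$

By (4.12) and Markov's inequality, whp the set $J'$ of all $j\in J$ with $|g_j(z^\dagger_{k(j)})|\ge e^{c_2K/2}$ has at least $|J|/2$ elements. Given $\xi$, we have $|X_j|\ge e^{c_2K/4}$ for all $j\in J'$, except with probability at most $Ne^{-c_2K/4}$.

The signs of $\alpha_j^\dagger$, $j\in J'$, are independent and fair, and they are independent of the $X_j$. With probability $1-2^{-|J'|}$, one of them is opposite to the sign of $X_j$. Hence whp
$$\alpha_j^1\alpha_j^\dagger<0\qquad\text{for some }j.$$

Suppose that $\rho_F(p^\dagger)>|p^0-p^\dagger|$. Then $G$ maps the segment from $p^\dagger$ to $p^0$ continuously into $\mathcal D$, where no outer weight vanishes. As $G(p^\dagger)=p^\dagger$, this contradicts the change of sign. Therefore whp $\rho_F(p^\dagger)\le\varepsilon|\xi|\le Ne^{-c_3K}$.

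Finally, take $c=c_2/(8d)$, with $c_3=c$ in (A) and $c_3=2c$ in (B). ∎

**Remark 4.5.**

- Suppose that the Newton–Mysovskii condition of [14] holds for $F\Psi$, with constant $\omega$, on a ball in $\mathcal D$ of radius $r$ around $p^\dagger$. Then (4.11) gives $\rho_F(p^\dagger)\ge\min\{r,c/\omega\}$. So whp either $r$ or $1/\omega$ is at most $e^{-cK}$.
- A fixed damping factor in $(0,1]$ only multiplies the step by a constant. The upper bound in (1) and statement (2) persist, with the same proof.
- The upper bound in (1) counts reaching the complement of $\mathcal D$ as a failure. Statement (2) does not depend on this convention. We do not claim that an iteration which has been thrown far away can never return.

## 5. Dependence on the forward operator

We first show that no positive radius is valid for all injective $F$. In particular, the two iterations of Remark 2.3 differ.

**Proposition 5.1.** *Let $N\ge1$. For almost every $p^\dagger$ and every $\varepsilon>0$ there is a bounded and boundedly invertible $F:X\to X$ such that $G$ has an attracting fixed point $q$ with $|q-p^\dagger|<\varepsilon$ and $\Psi(q)\ne\Psi(p^\dagger)$.*

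*Proof.* The Gram determinant of $A$ is real analytic in the nodes. By Proposition 4.1 it is not identically zero for large widths, and hence not for any width. Apply this to $2N$ nodes. For almost every $p^\dagger$, we find $q$ within distance $\varepsilon$ such that $\Psi'(q)$ is injective and $r=\Psi(q)-\Psi(p^\dagger)$ lies outside its range.

Let $r_\perp\neq0$ be the component of $r$ orthogonal to this range. For $0<t\le1$ put
$$Fu=u-\frac{\langle u,r_\perp\rangle}{\|r_\perp\|^2}\,(r-tr_\perp).$$
This operator is invertible and bounded uniformly in $t$. It satisfies $F\Psi'(q)=\Psi'(q)$ and $Fr=tr_\perp$. Hence $G(q)=q$, and
$$G'(q)=-\big(\Psi'(q)^*\Psi'(q)\big)^{-1}\big(\langle F\partial_i\partial_j\Psi(q),\,tr_\perp\rangle\big)_{i,j}.$$
This matrix has norm less than one for small $t$. ∎

In the other direction, a sufficiently ill-posed operator can have a much larger radius than the identity. The next operator does not depend on the solution.

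**Theorem 5.2 (An operator with polynomial radius).** *There are a compact injective operator $F$, widths $N_1<N_2<\cdots$ and a constant $C=C(n)$ such that, for standard normal $p^\dagger$ of width $N_k$,*
$$\mathbb P\big(\rho_F(p^\dagger)\ge N_k^{-C}\big)\to1\qquad(k\to\infty).$$

*Proof.* In this proof $C$ depends only on $n$.

*Step 1: analytic continuation to a grid.* Fix $N$. Divide $[-N^3,N^3]^2\subset\mathbb C$ into squares of side $N^{-4}$. Let $\Gamma\supset[0,1]$ be the union of their boundaries. Let $\Omega$ be the open $N^{-14}$-neighbourhood of $\Gamma$, which is connected.

Let $H$ be the real Hilbert space of all $u\in H^n((0,1)^n)\subset C([0,1]^n)$ for which each function $t\mapsto u(te_i)$ has a holomorphic extension $u_i\in L^2(\Omega)$. Its squared norm is $\|u\|_{H^n}^2+\sum_i\|u_i\|_{L^2(\Omega)}^2$.

The map $Eu=(u_i|_\Gamma)_i\in L^2(\Gamma)^n$ is compact, with $\|E\|\le N^C$. The embedding $H\to X$ is compact and injective. So the projections onto its first singular vectors extend boundedly to $X$ and converge strongly to the identity of $H$. Composing one of them with $E$, we get a bounded finite rank operator $B_N$ on $X$ with
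$$\|B_Nu-Eu\|\le e^{-N}\|u\|_H\qquad(u\in H).\tag{5.1}$$

*Step 2: polynomial bounds.* On the $i$-th axis, neuron $j$ of $p^\dagger$ has its poles at $(-\theta_j+(2l+1)\pi\sqrt{-1})/w_{j,i}$, $l\in\mathbb Z$. Their real and imaginary parts have densities that are bounded uniformly in $l$. Union bounds show that whp the following hold:

- $N^{-2}\le|\alpha_j|,|w_{j,i}|\le\log N$ and $|\theta_j|\le\log N$ for all $j$ and $i$;
- on each axis, the real parts of the poles of different neurons differ by at least $N^{-3}$;
- all poles have distance at least $N^{-13}$ from $\Gamma$.

For the last point, only $|l|\le N^4$ and $O(N^7)$ lines have to be considered.

On this event, $\Psi$ maps the ball of radius $N^{-20}$ around $p^\dagger$ into $H$, with first and second derivatives bounded by $N^C$. Moreover, the pole $\zeta$ with $l=0$ of a given neuron lies in one of the squares, and it is the only pole in that square.

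Let $u$ be in the range of $A$, and let $a,b_i,b_\theta$ be the coefficients of $\sigma_z,\partial_{w_i}\sigma_z,\partial_\theta\sigma_z$ for this neuron. With $w=w_{j,i}$, the principal part of $u_i$ at $\zeta$ is
$$-\frac{b_i\zeta+b_\theta}{w^2(t-\zeta)^2}+\frac{aw-b_i}{w^2(t-\zeta)}.$$
Both Laurent coefficients are integrals over the boundary of the square, so they are bounded by $C\|Eu\|$. Since $b_i,b_\theta$ are real and $\operatorname{Im}\zeta=\pi/w$, we recover $b_i$, $b_\theta$ and $a$ in turn, with a polynomial loss. Thus $\|E\Psi'(p^\dagger)h\|\ge N^{-C}|h|$.

Together with (5.1), this gives whp, for all $p$ in a ball of radius $N^{-C}$ around $p^\dagger$,
$$\|B_N\Psi'(p)h\|\ge N^{-C}|h|,\qquad\|\Psi'(p)\|+\|\Psi''(p)\|+\|B_N|_H\|\le N^C.\tag{5.2}$$
Here $\Psi$ is regarded as a map into $H$.

*Step 3: one operator.* Let $(\phi_k)$ be an orthonormal basis of $X$. Put
$$F_ku=(B_{N_k}u,\langle u,\phi_k\rangle),\qquad Fu=(\varepsilon_kF_ku)_{k\ge1},$$
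with values in the Hilbert direct sum. We choose $N_k$ and $\varepsilon_k$ inductively, starting from $\varepsilon_0=1$.

Let $F_{<k}$ consist of the first $k-1$ components; it has finite rank. The functions $\sigma_z$ span a dense subspace of $X$ [5]. So finitely many vectors $F_{<k}\sigma_z$ form a basis of the range of $F_{<k}$, and this remains true uniformly when these $z$ vary in small balls.

Choose $N=N_k>N_{k-1}$ so large that, with probability at least $1-1/k$, (5.2) holds and the concentric half of each of these balls contains a node of $p^\dagger$. Increasing $N$ if necessary, we then have the following for all $p$ as in (5.2) and all $u\in X$. There is a vector $h_0$, supported on outer weights, with
$$F_{<k}\Psi'(p)h_0=F_{<k}u,\qquad|h_0|\le N\|u\|_X.\tag{5.3}$$

Then put $\varepsilon_k=\varepsilon_{k-1}/(2\|F_k\|)$. As $\|F_k\|\ge1$, the components of $F$ beyond the $k$-th have total norm at most $\varepsilon_k$. Thus $F$ is compact, and it is injective by the choice of the $\phi_k$.

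Now let $N=N_k$ and $u=\Psi(p^\dagger)-\Psi(p)-\Psi'(p)(p^\dagger-p)$, so that $\|u\|_H\le N^C|p-p^\dagger|^2$. By (5.2), $p\in\mathcal D$. By (4.11), the vector $h=G(p)-p^\dagger$ minimizes $\|F(\Psi'(p)h-u)\|$. Comparison with $h_0$ from (5.3) gives
$$\varepsilon_k\|B_N(\Psi'(p)h-u)\|\le\|F(\Psi'(p)h_0-u)\|\le\varepsilon_kN^C|p-p^\dagger|^2.$$
The factor $\varepsilon_k$ cancels, and (5.2) yields $|G(p)-p^\dagger|\le N^C|p-p^\dagger|^2$. This implies quadratic convergence on a ball of radius $N^{-C}$. ∎

## Conclusion

For sigmoid coders with standard normal parameters, exact data and Hölder stable forward operators, the local convergence theorem of [14] holds whp on a ball of radius $\exp(-CN^{1/n}\log N)$. It cannot be extended beyond the radius $\exp(-cN^{1/n})$. Without a stability assumption, the radius can be polynomial along a sequence of widths. The factor $\log N$ between the two exponents remains open. Our results do not cover weights drawn from a bounded set, or iterations with regularization or line search.
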